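# A Sharp Bound for Second Derivatives by the Morse Index in Non-Convex Semilinear Problems in the Plane

Claude

*Autonomous unpublished manuscript*

## Contents

1.1. Introduction
1.2. Preliminaries
2.1. A Quadratic Inequality on the Cylinder
2.2. Growth at a Saddle and the Second Variation
3.1. The Estimate for Second Derivatives
3.2. Sharpness of the Exponent
4.1. Minimisers with a Lipschitz Potential
4.2. A Dual Problem: Flows of Greatest Energy

## Abstract

A bound for the Laplacian of a function does not bound its second derivatives. We show that in the plane it does, in the interior, for solutions of $-\Delta u=f(u)$ with finite Morse index $k$. The constant is independent of $f$ and grows like $k^2$, and this rate is sharp. With a suitable definition of the index, the estimate holds for the stream function of every steady planar Euler flow with bounded vorticity.

It follows that bounded local minimisers of $\int \frac12|\nabla u|^2-F(u)$ in the plane are locally $C^{1,1}$ for every locally Lipschitz $F$. By duality we also show that every flow which maximises the energy among the rearrangements of a bounded vorticity, in a bounded plane domain, has locally Lipschitz velocity.

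## 1.1. Introduction

TOLAND [18] introduced a duality for differences of convex functionals, together with a notion of critical point which needs no differentiability. One of his aims was to prove that a minimiser of such a functional really satisfies its Euler–Lagrange equation. The theory was then applied by STUART & TOLAND [17] to equations with discontinuous nonlinearities, for which the model functional is
$$J(u)=\int \tfrac12|\nabla u|^2-F(u),\qquad F\ \text{Lipschitz}. \tag{1.1}$$
In one dimension, as for the rotating chain of [18], the equation bounds $u''$. In higher dimensions it bounds only $\Delta u$. We ask whether the variational character of a solution supplies the other second derivatives.

If $F$ is Hölder continuous with exponent $\gamma<1$, minimisers are of class $C^{1,\gamma/(2-\gamma)}$ (PHILLIPS [14] for powers, GIAQUINTA & GIUSTI [9] in general). At the endpoint $\gamma=1$, regularity of class $C^{1,1}$ has been obtained under structural conditions on $f=F'$. These cover obstacle problems (FREHSE [8], URALTSEVA [19]), the case where $f'$ is bounded above (SHAHGHOLIAN [15]; see also [11]), and, in the plane, minimisers when $f$ has a single upward jump (MONNEAU & WEISS [13], CHANILLO, KENIG & TO [5]; see also [6]). For a class of convex nonlinearities, FIGALLI & FRANCESCHINI [7] recently obtained a universal Hessian bound for planar stable solutions, which does not even involve $\Delta u$.

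Two restrictions are unavoidable. ANDERSSON & WEISS [2] found a planar solution of $-\Delta u=\chi_{\{u>0\}}$ with unbounded second derivatives, and the steady flow of BAHOURI & CHEMIN [3] is a similar example. So the equation alone is not enough. In $\mathbb R^3$, ANDERSSON, SHAHGHOLIAN & WEISS [1] found singularities of this kind which are stable. So stability can suffice only in the plane.

We prove that in the plane no structural condition is needed. If $-\Delta u=f(u)$ in the unit disc $B_1$, with $f\in C^1$, and $u$ has Morse index $k$, then
$$\|D^2u\|_{L^\infty(B_{1/2})}\le C\Big(\|\nabla u\|_{L^2(B_1)}+(1+k)^2\|\Delta u\|_{L^\infty(B_1)}\Big), \tag{1.2}$$
where $C$ is an absolute constant. Theorem 3.1 gives this for all steady Euler flows with bounded vorticity and finite index, and Theorem 3.2 shows that the exponent $2$ cannot be lowered. To our knowledge (1.2) is new even when $k=0$.

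The Hessian can greatly exceed the Laplacian only where $u$ resembles a harmonic saddle, whose strength $M$ varies slowly with the scale. Section 2.2 shows that each increase of $\sqrt M$ by a fixed amount towards small scales produces a negative direction for the second variation. We use the pressure and the direction of the flow as independent variables. To first order in $1/M$, the second variation is then a negative multiple of the growth of $\log M$.

The second-order terms cannot be discarded, because they accumulate over arbitrarily many scales when $f$ oscillates. They form an indefinite quadratic form. In section 2.1 we find that this form has the favourable sign on perturbations which come from functions constant along streamlines.

Section 4.1 deduces that bounded local minimisers of (1.1) in the plane are $C^{1,1}_{\rm loc}$. Section 4.2 treats the maximisers of energy on a rearrangement class, studied by BURTON [4]. This problem has infinitely many constraints, so no bound for the index is available in advance. An inequality taken from Toland's duality replaces it. All our estimates are interior estimates.

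## 1.2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$, write $z=x_1+ix_2=re^{i\vartheta}$ and $\sigma=\log r$, and put $\nabla^\perp=(-\partial_2,\partial_1)$. The letters $C,c$ denote positive absolute constants.

A function $u\in H^1_{\rm loc}(\Omega)$ is called *steady* if $\omega=-\Delta u$ is locally bounded and, locally,
$$\omega\nabla u=\nabla H$$
for some Lipschitz function $H$. This says that $\nabla^\perp u$ is a stationary solution of the Euler equations. If $-\Delta u=F'(u)$ with $F\in C^1$, then $H=F(u)$. Steady functions belong to $W^{2,p}_{\rm loc}$ for all finite $p$. We put
$$w=\partial_1u-i\partial_2u,\qquad q=|w|^2,\qquad \theta=\arg w,\qquad P=q+2H .$$
The angle $\theta$ is defined locally where $w\ne0$, and $-P/2$ is the pressure.

**Proposition 1.1.** *If $u$ is steady, then on $\{w\neq0\}$ the function $\theta$ is of class $C^{1,1/2}_{\rm loc}$, and*
$$q\nabla\theta=\tfrac12\nabla^\perp P,\qquad \operatorname{div}(q\nabla\theta)=0,\qquad |D^2u|\le C\big(|\omega|+|w||\nabla\theta|\big)\ \text{ a.e.} \tag{1.3}$$

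**Proof.** Both sides of the first identity equal $\partial_2u\,\nabla\partial_1u-\partial_1u\,\nabla\partial_2u$. The second identity follows. Since $q$ is Hölder continuous, the Schauder estimate for equations in divergence form gives the regularity of $\theta$. Finally, $q\nabla\theta=-D^2u\,\nabla^\perp u$ controls one column of $D^2u$ in an orthonormal frame, and symmetry and the trace give the rest. ∎

The equation for $\theta$ was exploited by HAMEL & NADIRASHVILI [10]. For regularity away from the zeros of $\nabla u$, see also [12].

The *index* of a steady $u$ in $\Omega$ is the supremum of the dimensions of spaces of Lipschitz functions, compactly supported in $\Omega\cap\{w\ne0\}$, on which
$$Q(\eta)=\int q\,\big(|\nabla\eta|^2-|\nabla\theta|^2\eta^2\big)\,dx$$
is negative definite. Suppose that $-\Delta u=f(u)$ with $f\in C^1$. Then $\Delta|w|+f'(u)|w|=|w||\nabla\theta|^2$, whence
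$$Q(\eta)=\int|\nabla\phi|^2-f'(u)\phi^2,\qquad \phi=|w|\eta .$$
This is the identity of STERNBERG & ZUMBRUN [16]. It shows that our index is at most the usual Morse index.

As in [1], we follow the harmonic quadratic part of $u$ from scale to scale. Define
$$A(\sigma)=\frac{2}{\pi r^2}\int_0^{2\pi}u(re^{i\vartheta})e^{-2i\vartheta}d\vartheta,\qquad M(\sigma)=|A(\sigma)| .$$
For $u=\frac12\operatorname{Re}(Az^2)$ this returns the constant $A$, and then $w=Az$.

**Proposition 1.2.** *Let $u\in H^1(B_1)$ with $\omega=-\Delta u$ and $|\omega|\le1$. Put $N=2+\|\nabla u\|_{L^2(B_1)}$ and $\sigma^+=-\log N$. Then*
$$A'(\sigma)=-\frac{2}{\pi r^4}\int_{B_r}\omega\,\bar z^2\,dx,\qquad |A'(\sigma)|\le\min\{1,\operatorname{osc}_{B_r}\omega\},\qquad M(\sigma^+)\le CN. \tag{1.4}$$
*Moreover, for $\sigma\le\sigma^+$,*
$$[\,w-A(\sigma)z\,]_{C^{1/2}(B_r)}\le Cr^{1/2}. \tag{1.5}$$

**Proof.** Green's formula gives the expression for $A'$. The bound for $A'$ follows because $\bar z^2$ has mean zero. Since $M(-\log 2)\le CN$, we obtain the bound for $M(\sigma^+)$.

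Now write $u$ as the sum of a Newtonian potential, whose Hessian has BMO norm at most $C$, and a harmonic function, whose third derivatives are at most $CN$ in $B_{1/2}$. For $r\le1/N$ the $L^4$ mean oscillation of $D^2u$ on $B_r$ is therefore at most $C$. As $|\Delta u|\le1$, Morrey's inequality gives (1.5) with some constant $A^*$ in place of $A(\sigma)$. The definition of $A$ then shows that $|A(\sigma)-A^*|\le C$. ∎

**Proposition 1.3.** *Suppose in addition that $u$ is steady and $w(0)\ne0$. Put $\sigma^-=\min\{\log|w(0)|,\sigma^+\}$. Then*
$$|w(0)||\nabla\theta(0)|\le C\big(1+M(\sigma^-)\big).$$

**Proof.** Let $\Lambda=1+M(\sigma^-)$ and $r=c_0e^{\sigma^-}/\Lambda$. By (1.4), $M(\log r)\le\Lambda+\log(\Lambda/c_0)$. Hence, by (1.5), a small absolute choice of $c_0$ gives
$$\sup_{B_r}|w-w(0)|+r^{1/2}[w]_{C^{1/2}(B_r)}\le\min\{C\Lambda r,\ \tfrac12|w(0)|\}.$$
The Schauder estimate for (1.3) in $B_r$ yields $r|\nabla\theta(0)|\le C\operatorname{osc}_{B_r}\theta\le C\Lambda r/|w(0)|$. ∎

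Everything thus depends on bounding the growth of $M$ between $\sigma^+$ and $\sigma^-$.

## 2.1. A Quadratic Inequality on the Cylinder

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. In sections 2.1 and 2.2, integrals over cylinders use the measure on $\mathbb T$ of total mass one, and $\|\cdot\|$ is the $L^2$ norm.

On $\mathbb R\times\mathbb T$, with coordinates $(\tau,\alpha)$, consider the saddle $\frac12e^{2\tau}\cos2\alpha$. Its level curves in the four sectors $S_j=\{|\alpha-j\pi/2|<\pi/4\}$ are those of
$$y=\tau+\tfrac12\log|\cos2\alpha| .$$
Let $\varphi_0,\dots,\varphi_3$ be real measurable functions which vanish outside a bounded interval $Y$ and satisfy $|\varphi_j|\le\delta$. Put
$$\varepsilon(\tau,\alpha)=|\cos2\alpha|\,\varphi_j(y)\quad\text{in }S_j. \tag{2.1}$$
We shall need the quadratic form
$$\mathcal Q(\rho,s,p_1,p_2,p_3,p_4)=3\rho^2+4\rho(s-p_1-p_4)+p_1^2+p_2^2+2p_3^2+2p_4^2 .$$

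**Theorem 2.1.** *There are a number $B\ge0$, a smooth real function $m(\tau)$ and real functions $s,g\in H^1(\mathbb R\times\mathbb T)$ such that, with $\rho=\varepsilon-m\cos2\alpha$,*
$$\|\rho\|+\|m'\|_{H^2}+\|s\|_{H^1}+\|g\|_{H^1}\le CB, \tag{2.2}$$
$$\int \mathcal Q\big(\rho,\,s,\,s_\tau-\tfrac12m'\cos2\alpha,\,s_\alpha,\,g_\tau+\tfrac12m'\sin2\alpha,\,g_\alpha\big)+4sm'\cos2\alpha\ \le\ -cB^2. \tag{2.3}$$
*On any piece of the cylinder of unit length at distance $d$ from $Y\times\mathbb T$, the suprema of $|\varepsilon|,|m|,|m'|$ and the $H^1$ norms of $s,g$ are at most $C\delta(1+d)^{-2}$.*

**Proof.** The function $\varepsilon$ vanishes to the left of $Y$ and is bounded by $\delta e^{-2d}$ to the right. Let $\Pi$ denote the mean in $\alpha$. The operator $-\Delta+\Pi$ is coercive on $H^1$, so we may define $s^\circ,g^\circ$ by
$$(-\Delta+\Pi)s^\circ=-2(\varepsilon+\varepsilon_\tau),\qquad(-\Delta+\Pi)g^\circ=-\varepsilon_\alpha .$$
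Put
$$T=\int3\varepsilon^2+4\varepsilon(s^\circ-s^\circ_\tau-g^\circ_\alpha)+|\nabla s^\circ|^2+2|\nabla g^\circ|^2 .$$
Let $\hat\varepsilon(\xi,\alpha)=\sum_nc_n(\xi)e^{in\alpha}$ be the unitary Fourier transform of $\varepsilon$ in $\tau$. By Plancherel's theorem, $T=\int\sum_nv_n|c_n|^2d\xi$, where
$$v_n=\frac{n^2-\xi^2-4}{n^2+\xi^2}\quad(n\ne0),\qquad v_0=-5+\frac{4\xi^2}{1+\xi^2}\le-1 .$$

These multipliers take both signs, and we now use (2.1). In $S_j$ it gives $\hat\varepsilon=\hat\varphi_j(\xi)|\cos2\alpha|^{1+i\xi/2}$. Thus $\hat\varepsilon$ is Lipschitz in $\alpha$, and
$$\cos2\alpha\;\partial_\alpha\hat\varepsilon=-(2+i\xi)\sin2\alpha\;\hat\varepsilon. \tag{2.4}$$
Since $\sin^22\alpha$ and $\cos^22\alpha$ have the same integral over each sector,
$$\sum_n(n^2-\xi^2-4)|c_n|^2=0\qquad\text{for every }\xi .$$
Subtract this sum, divided by $2\xi^2+4$, from $\sum v_n|c_n|^2$. The resulting term with $n=0$ is non-positive, and so
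$$T\le-\int\sum_{n\ne0}\frac{(n^2-\xi^2-4)^2}{(n^2+\xi^2)(2\xi^2+4)}|c_n|^2\,d\xi\le-\int\sum_{|n|\ge4(1+|\xi|)}|c_n|^2\,d\xi. \tag{2.5}$$

The high modes control the others. Indeed, (2.4) gives $(n+6+i\xi)c_{n+4}=(2-n+i\xi)c_n$. Hence $D_n|c_n|^2$ has period $4$ in $n$, where
$$D_n=\big((n-2)^2+\xi^2\big)\big((n+2)^2+\xi^2\big).$$
Put $b_{\pm2}=\min\{1,\xi^2\}$, and $b_n=1$ for the other $n$. Then $D_n\ge cb_n(1+|\xi|)^4$. Choose a multiple $n'$ of $4$ between $8(1+|\xi|)$ and $12(1+|\xi|)$. For $|n|<4(1+|\xi|)$ we have $D_{n+n'}\le C(1+|\xi|)^4$, and so $b_n|c_n|^2\le C|c_{n+n'}|^2$. Therefore (2.5) implies
$$T\le-cB^2,\qquad\text{where}\quad B^2=\int\sum_nb_n|c_n|^2d\xi .$$

Since $\varepsilon$ is even about the axis of each sector, $c_2=c_{-2}$. Define $m$ by $\hat m=2c_2\chi$, where $\chi(\xi)$ is a fixed smooth even cut-off equal to $1$ on $[-1,1]$. Then $\|\rho\|+\|m'\|_{H^2}\le CB$. Put
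$$s=s^\circ+\tfrac12m\cos2\alpha,\qquad g=g^\circ-\tfrac12m\sin2\alpha .$$
These functions satisfy
$$(-\Delta+\Pi)s=-2(\rho+\rho_\tau)-(2m'+\tfrac12m'')\cos2\alpha,\qquad(-\Delta+\Pi)g=-\rho_\alpha+\tfrac12m''\sin2\alpha,$$
which proves (2.2).

Now substitute for $\varepsilon,s^\circ,g^\circ$ in $T$. After integration by parts in $\alpha$, the terms in $m^2$, $m\rho$, $ms$ and $mg_\alpha$ cancel. Also $-4\int m\cos2\alpha\,s^\circ_\tau=4\int sm'\cos2\alpha$. Hence $T$ equals the left side of (2.3).

Finally, $m$ is the convolution of a Schwartz function with an angular Fourier coefficient of $\varepsilon$, which gives the local bounds for $m$ and $m'$. Those for $s^\circ$ and $g^\circ$ follow on testing their equations with $e^{-c|\tau-\tau'|}s^\circ$ and $e^{-c|\tau-\tau'|}g^\circ$, for small $c$ and arbitrary $\tau'$. ∎

## 2.2. Growth at a Saddle and the Second Variation

**Theorem 2.2.** *There are absolute constants $K,M_*\ge1$ with the following property. Let $u$ be as in Proposition 1.3, let $M_0\ge M_*$, and put $\ell=\sqrt{M_0}$. Suppose that $\sigma_0<\sigma_1$, that $[\sigma_0-2\ell,\sigma_1+2\ell]\subset[\sigma^-,\sigma^+]$, and that*
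$$M(\sigma_1)=M_0\le M(\sigma)\le M_0+K\ell=M(\sigma_0)\qquad\text{for }\sigma_0\le\sigma\le\sigma_1 .$$
*Then $Q(\eta)<0$ for some Lipschitz $\eta$ compactly supported in $\{w\ne0\}\cap\{\sigma_0-2\ell<\log|z|<\sigma_1+2\ell\}$.*

**Proof.** We may assume that $u(0)=H(0)=0$. Divide $u$ by $M_0$ and $H$ by $M_0^2$, keeping the same notation, and put
$$\delta=1/M_0,\qquad\kappa=(K+2)\sqrt\delta,\qquad\gamma=\log(1+K\sqrt\delta).$$
The constants below do not depend on $K$. We choose $M_*$ after $K$, so $\kappa$ may be taken as small as we please.

We work in the annulus $\sigma_0-\ell-5\le\sigma\le\sigma_1+\ell+5$. There $|\omega|\le\delta$, $|A'|\le\delta$ and $|M-1|\le\kappa$. Note also that $\sigma_1-\sigma_0\ge K\ell$.

*Step 1. Coordinates.* Since $\sigma\ge\sigma^-$, we have $|w(0)|\le\delta r$. By (1.5), with $A=A(\log|z|)$,
$$w=Az\,(1+O(\delta)),\qquad u=\tfrac12\operatorname{Re}(Az^2)+O(\delta r^2),\qquad H=O(\delta r^2). \tag{2.6}$$
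On each annulus $r/2<|z|<2r$, with $M$ frozen at its value for the radius $r$,
$$\operatorname{div}\big(q\nabla(\theta-\vartheta)\big)=-\operatorname{div}\big((q-M^2|z|^2)\nabla\vartheta\big).$$
After rescaling to unit size, $q-M^2|z|^2$ is $O(\delta)$ in $C^{1/2}$, and $\theta-\vartheta$ has oscillation $O(\delta)$. The Schauder estimate gives $|\nabla\theta-\nabla\vartheta|\le C\delta/r$. By (1.3), $|D^2u|\le C$ in our annulus.

Define $t,a,\tau,\alpha$ by
$$t=\tfrac12\log P,\qquad a=q/P=1+O(\delta),\qquad e^{2(\tau+i\alpha)}=2u+i\operatorname{Im}(Az^2).$$
The last expression has winding number two, so a continuous $\alpha$ with values in $\mathbb T$ exists. Then $u=\frac12e^{2\tau}\cos2\alpha$, and (1.3) reads $\nabla^\perp t=a\nabla\theta$.

As functions of $(\sigma,\vartheta)$, both $(t,\theta)$ and $(\tau,\alpha)$ have derivative $I+O(\delta)$ and degree one. They are therefore bi-Lipschitz coordinates. By (2.6),
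$$t=\sigma+\log M+O(\delta),\qquad\tau=\sigma+O(\kappa),\qquad e^{2i\theta}/A=e^{2i\alpha}+O(\kappa). \tag{2.7}$$
Since $dt\,d\theta=a|\nabla\theta|^2dx$, we have, with $\eta=e^{-t}\zeta$,
$$\frac{Q(\eta)}{2\pi}=\int a^2(\zeta_t-\zeta)^2+\zeta_\theta^2-\zeta^2,\qquad\frac1{2\pi}\int|\nabla(\theta+\psi)|^2dx=\int a\psi_t^2+\frac{(1+\psi_\theta)^2}{a}. \tag{2.8}$$

*Step 2. Reduction to one inequality.* Let $t_0=\sigma_0+\gamma$, $t_1=\sigma_1$ and $\mathcal C=\{t_0<t<t_1\}$. Put
$$L=a^2(\zeta_t-\zeta)^2+\zeta_\theta^2-\zeta^2+2\Big(a\psi_t^2+\frac{(1+\psi_\theta)^2}{a}-1\Big).$$
We claim that there are $\zeta,\psi\in H^1(\mathcal C)$, with $\zeta=1$ on $\partial\mathcal C$, such that
$$\int_{\mathcal C}L\le C\delta. \tag{2.9}$$

Assume this for the moment. By (2.7), $\mathcal C$ contains the round annulus $\sigma_0+C\delta<\sigma<\sigma_1-C\delta$. The function $\theta+\psi$ increases by $2\pi$ around each circle. So the second integral in (2.8), taken over $\mathcal C$, is at least
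$$\sigma_1-\sigma_0-C\delta=t_1-t_0+\gamma-C\delta .$$
By (2.9), the first integral in (2.8), taken over $\mathcal C$, is at most $C\delta-2\gamma$.

Extend $\zeta$ as a function of $t$ which falls linearly to zero over a length $\ell$ at each end. The two contributions of $-2\zeta\zeta_t$ cancel, so the extension adds at most $2/\ell+C\delta\ell$. Altogether
$$Q(\eta)/2\pi\le C_1\sqrt\delta-2\log(1+K\sqrt\delta)$$
with $C_1\ge1$ absolute. This is negative if $K=C_1$ and $\kappa\le1$. Approximating $\eta$ in $H^1$ then proves the theorem. It remains to prove (2.9).

*Step 3. The function $H$.* Let $Y=[\sigma_0-3,\sigma_1+3]$. In each sector $S_j\cap\{\tau\in Y\}$, the pair $(y,\alpha)$ gives locally bi-Lipschitz coordinates. In these coordinates $\partial_\alpha H=0$, because $\nabla H=\omega\nabla u$.

For $y\in Y$ the level curve is a single arc through the point $(\tau,\alpha)=(y,j\pi/2)$. On it we define $\varphi_j(y)=-2e^{-2y}H$, which is $O(\delta)$ by (2.6). For $y<\sigma_0-3$ each component of the level curve reaches the circle $\tau=\sigma_0-3$, so $|H|\le C\delta e^{2\sigma_0}$ on it. Hence, with $\varepsilon$ as in (2.1),
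$$-2He^{-2\tau}=\varepsilon+O(\delta e^{-2(\tau-\sigma_0)})\qquad(\tau\in Y).$$

Let $B,m,\rho,s,g$ be given by Theorem 2.1, and regard them as functions on the annulus. We write $E$ for any function whose $L^2$ norm, on the cylinder in question, is at most $C(\kappa B+\delta)$.

By (2.2) and (2.7), changing the argument of $m$ or $m'$ from one of $\sigma,t,\tau$ to another produces an error $E$. The same is true of changing the coordinates in which $s$ and $g$ are differentiated. Consequently, for $\sigma_0-2\le\sigma\le\sigma_1+2$,
$$-2(H+mu)/r^2=\rho+E,\qquad-2(H+mu)/q=\rho+E. \tag{2.10}$$

*Step 4. Comparison with flows of constant vorticity.* In this paragraph gradients are taken in $(\sigma,\vartheta)$, and $m=m(\sigma)$. We have
$$\nabla(H+mu)=(\omega+m)\nabla u+m'u\nabla\sigma .$$
The field $r^2\nabla u/|\nabla u|^2$ is bounded and uniformly Lipschitz, by Step 1. Take the scalar product with $\nabla u/|\nabla u|^2$ and use (2.10). This gives
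$$\|\chi(\omega+m)\|_{H^{-1}}\le C(B+\delta),$$
where $\chi(\sigma)$ is a smooth cut-off equal to $1$ on $[\sigma_0-1,\sigma_1+1]$ and supported in $[\sigma_0-2,\sigma_1+2]$.

The function
$$U=u/r^2-\tfrac12\operatorname{Re}(Ae^{2i\vartheta})-\tfrac14m$$
has no angular modes $\pm2$, and it satisfies
$$\big((\partial_\sigma+2)^2+\partial_\vartheta^2\big)U+\tfrac12\operatorname{Re}\big((A''+4A')e^{2i\vartheta}\big)=-(\omega+m)-m'-\tfrac14m''.$$
For $n\ne\pm2$ the symbol of the first operator has modulus $D_n^{1/2}\ge c(1+\xi^2+n^2)$. In the remaining modes, $\partial_\sigma+4$ is an isomorphism from $L^2$ to $H^{-1}$. Since $U,\nabla U,A'$ are $O(\delta)$, the commutators with $\chi$ have norm $O(\delta)$. Thus
$$\|U\|_{H^1}+\|A'\|\le C(B+\delta)\qquad\text{on }\sigma_0-1\le\sigma\le\sigma_1+1. \tag{2.11}$$

For constant $A$ and $m$, the quadratic $u=\frac12\operatorname{Re}(Az^2)+\frac14m|z|^2$ has $w=Az+\frac12m\bar z$ and $2u=\operatorname{Re}(wz)$. Solving for $z$, we find that it satisfies
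$$\frac{2u}{q}=\Psi(A,m,\theta):=\frac{\operatorname{Re}(\bar Ae^{2i\theta})-m/2}{|A|^2-m^2/4}.$$
For our function, $u/r^2$ and $w/r$ differ from the corresponding quantities for the frozen quadratic by $O(|U|+|\nabla U|+|A'|+|m'|)$. By (2.11), which also allows us to replace the argument $\sigma$ by $t$,
$$\big\|2u/q-\Psi(A(t),m(t),\theta)\big\|_{L^2(\mathcal C)}\le C(B+\delta). \tag{2.12}$$

Put $\mu(t)=m(t)/2A(t)=O(\delta)$, and define
$$a_0=\frac1{1-m\Psi}=\frac{1-|\mu|^2}{|1-\mu e^{2i\theta}|^2},\qquad\zeta_0=a_0^{-1/2},\qquad\psi_0=-\arg(1-\mu e^{2i\theta}).$$
Here $a_0$ is a Poisson kernel, and $\zeta_0^2$ is a quadratic form of determinant one in $(\cos\theta,\sin\theta)$. Hence, for each $t$,
$$\int_{\mathbb T}a_0=1,\qquad1+\partial_\theta\psi_0=a_0,\qquad\partial_\theta^2\zeta_0+\zeta_0=\zeta_0^{-3}. \tag{2.13}$$
The last relation is the classical equation of Ermakov and Pinney.

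Since $1/a=1+2H/q$,
$$1/a-1/a_0=2(H+mu)/q-m\,(2u/q-\Psi).$$
Also $\mu'e^{2i\theta}=\frac12m'e^{2i\alpha}+E$, by (2.7) and (2.11). Using (2.10), (2.12) and $m=O(\delta)$, we obtain on $\mathcal C$
$$\begin{aligned}a-a_0&=\rho+E,&\partial_ta_0&=m'\cos2\alpha+E,\\ \partial_t\zeta_0&=-\tfrac12m'\cos2\alpha+E,\qquad&\partial_t\psi_0&=\tfrac12m'\sin2\alpha+E.\end{aligned} \tag{2.14}$$

*Step 5. Proof of (2.9).* Take $\zeta=\zeta_0+s$ and $\psi=\psi_0+g$. Expand $L$, as a function of $(a,\zeta,\zeta_t,\zeta_\theta,\psi_t,\psi_\theta)$, about the point $(a_0,\zeta_0,0,\partial_\theta\zeta_0,0,\partial_\theta\psi_0)$. The increment is
$$\mathbf d=(a-a_0,\ s,\ \zeta_t,\ s_\theta,\ \psi_t,\ g_\theta),\qquad\|\mathbf d\|\le C(B+\delta).$$

The term of order zero is $a_0+(\partial_\theta\zeta_0)^2-\zeta_0^2+2(a_0-1)$. By (2.13), its mean in $\theta$ is zero.

The term of order one is
$$(2a_0\zeta_0^2-2)(a-a_0)+2\big[(\zeta_0^{-3}-\zeta_0)s+\partial_\theta\zeta_0\,s_\theta\big]+4g_\theta-2\zeta_0^{-3}\zeta_t .$$
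Its first part vanishes identically, and the next two have mean zero in $\theta$. The last part equals $\partial_ta_0-2a_0^{3/2}s_t$. Its integral is $3\int_{\mathcal C}a_0^{1/2}s\,\partial_ta_0+O(\delta)$, by (2.13) and the local bound for $s$.

Now $L$ is a quadratic polynomial in its last five arguments, with coefficients smooth in $a$. The base point is within $O(\delta)$ of $(1,1,0,0,0,0)$, and $a-a_0=O(\delta)$. So the rest of the expansion is
$$\mathcal Q(\mathbf d)-2s\zeta_t+O(\delta|\mathbf d|^2).$$
Here $-2\int_{\mathcal C}s\zeta_t=\int_{\mathcal C}a_0^{-3/2}s\,\partial_ta_0+O(\delta^2)$. Adding these contributions gives
$$\int_{\mathcal C}L=\int_{\mathcal C}\big(\mathcal Q(\mathbf d)+4s\,\partial_ta_0\big)+O(\delta B^2+\delta).$$

By (2.14), the last integrand is that of (2.3), with each factor changed by an error $E$. The area elements agree up to a factor $1+O(\delta)$. The part of (2.3) outside $\mathcal C$ is $O(\delta^2)$, by the last assertion of Theorem 2.1. Therefore, once $\kappa$ is small,
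$$\int_{\mathcal C}L\le-cB^2+C(\kappa B+\delta)(B+\delta)+C\delta\le C\delta .$$
Finally, $\zeta-1$ is $O(\delta)$ in $H^1$ on the two end pieces of $\mathcal C$ of unit length. Cutting it off there gives $\zeta=1$ on $\partial\mathcal C$ at a further cost $O(\delta)$. This proves (2.9). ∎

## 3.1. The Estimate for Second Derivatives

**Theorem 3.1.** *Let $u\in H^1(B_R)$ be steady in a disc $B_R\subset\mathbb R^2$, with $\Delta u\in L^\infty(B_R)$ and finite index $k$. Then, with an absolute constant $C$,*
$$\|D^2u\|_{L^\infty(B_{R/2})}\le C\Big(R^{-2}\|\nabla u\|_{L^2(B_R)}+(1+k)^2\|\Delta u\|_{L^\infty(B_R)}\Big). \tag{3.1}$$

**Proof.** We have $D^2u=0$ almost everywhere on $\{w=0\}$. By (1.3), it suffices to bound $|w||\nabla\theta|$ at each point of $B_{R/2}$ where $w\neq0$. Restrict $u$ to the disc of radius $R/2$ about such a point and rescale, so that Proposition 1.3 applies. We must show that
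$$M(\sigma^-)\le C\big(N+(1+k)^2\big).$$

Choose $M_1\ge M_*$ such that $M_1-2\sqrt{M_1}>M(\sigma^+)$ and $M_1\le CN$. Put $\sqrt{M_j}=\sqrt{M_1}+(j-1)(K+4)$. The intervals
$$I_j=\big[M_j-2\sqrt{M_j},\ M_j+(K+2)\sqrt{M_j}\,\big]$$
are pairwise disjoint.

Suppose that $M(\sigma^-)>\max I_{k+1}$. For each $j\le k+1$ there is then an interval $[\sigma_0,\sigma_1]$ on which $M$ passes from $M_j+K\sqrt{M_j}$ to $M_j$ and stays between these values. Since $|M'|\le1$, the values of $M$ remain in $I_j$ when this interval is enlarged by $2\sqrt{M_j}$ at each end. So the enlarged intervals lie in $[\sigma^-,\sigma^+]$ and are disjoint.

Theorem 2.2 now gives $k+1$ functions with disjoint supports on which $Q$ is negative, which is impossible. Hence $M(\sigma^-)\le\max I_{k+1}$, as required. ∎

**Corollary.** *If a steady planar Euler flow with bounded vorticity has a velocity which is Lipschitz in no neighbourhood of an interior point, then its index is infinite in every neighbourhood of that point.*

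## 3.2. Sharpness of the Exponent

The example is a smoothed version of the cross of [2, 3].

**Theorem 3.2.** *There is a fixed disc about the origin in which, for all large $T$, some smooth equation $-\Delta u=f_T(u)$ has a smooth solution with*
$$|\Delta u|\le1,\qquad\|\nabla u\|_{L^2}\le C,\qquad\text{Morse index}\le C\sqrt T,\qquad|D^2u(0)|\ge cT .$$
*Hence $(1+k)^2$ in (3.1) cannot be replaced by any function which is $o(k^2)$.*

**Proof.** Let $f$ be smooth and odd, with $0\le f'\le2$ and $f=1$ on $[1,\infty)$. Put $f_T(v)=f(e^{2T}v)$, and let $M_0$ be a large absolute constant. Monotone iteration gives a solution $u\ge M_0x_1x_2$ in the first quadrant of $B_1$, with boundary values $M_0x_1x_2$. Extend it to $B_1$ by odd reflection in both axes.

Then $A=-iM$, $M(0)=M_0$ and $\omega x_1x_2\ge0$. If $r\ge e^{-T}$, then $|\omega|=1$ on the part of $B_r$ where $M_0|x_1x_2|\ge r^2$. So (1.4) gives
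$$M(\sigma)\ge M_0+c\min\{|\sigma|,T\}.$$
In particular $|D^2u(0)|\ge cT$.

Apply (1.5) to $u-M_0x_1x_2$, and recall that $u$ vanishes on the axes. In a disc of absolute radius we obtain $|u|\ge cM(\sigma)r^2|\sin2\vartheta|$. There
$$W(\sigma):=r^2\int_0^{2\pi}f_T'(u)\,d\vartheta\le C\min\{1/M(\sigma),\ e^{2(T+\sigma)}\}.$$
If $\bar\phi$ is the angular mean of $\phi$, then $\max_\vartheta\phi^2\le2\bar\phi^2+C\int\phi_\vartheta^2\,d\vartheta$. For large $M_0$ it follows that
$$\int|\nabla\phi|^2-f_T'(u)\phi^2\,dx\ge\int2\pi\bar\phi_\sigma^2-2W\bar\phi^2\,d\sigma. \tag{3.2}$$

Now $W\le C/(1+|\sigma|)$ for $|\sigma|\le2T$, and $W\le Ce^{-|\sigma|}$ for $|\sigma|\ge2T$. Require $\bar\phi$ to vanish at a set of points of $[-2T,0]$ which includes $-2T$ and has spacing at most $c\sqrt{1+|\sigma|}$. This can be done with at most $C\sqrt T$ linear conditions. Poincaré's inequality then makes the right side of (3.2) non-negative on each gap. On the remaining half-line the same follows, for large $T$, from $\bar\phi(\sigma)^2\le|\sigma+2T|\int_{-\infty}^{-2T}\bar\phi_\sigma^2$. ∎

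## 4.1. Minimisers with a Lipschitz Potential

When $F$ is only Lipschitz, $J$ has no second variation in the ordinary sense. It does depend smoothly on displacements of the independent variable, and this is enough.

**Theorem 4.1.** *Let $F:\mathbb R\to\mathbb R$ be locally Lipschitz, and let $u\in H^1\cap L^\infty(B_R)$, where $B_R\subset\mathbb R^2$. Suppose that $J(u)\le J(u+\phi)$ for all $\phi\in C^1_c(B_R)$ of sufficiently small $C^1$ norm. Let $L_F$ be the Lipschitz constant of $F$ on a neighbourhood of the essential range of $u$. Then*
$$\|D^2u\|_{L^\infty(B_{R/2})}\le C\big(R^{-2}\|\nabla u\|_{L^2(B_R)}+L_F\big).$$

**Proof.** Minimality gives $|\int\nabla u\cdot\nabla\phi|\le L_F\int|\phi|$. So $|\Delta u|\le L_F$ and $u\in W^{2,p}_{\rm loc}\cap C^1$ for all finite $p$.

For $X\in C_c^1(B_R;\mathbb R^2)$ and small $\lambda$, the function $u_\lambda=u\circ(\mathrm{id}+\lambda X)^{-1}$ is an admissible competitor. With $v=\nabla^\perp u$,
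$$J(u_\lambda)=\int\frac{|v+\lambda\,DX\,v|^2}{2d_\lambda}-F(u)\,d_\lambda,\qquad d_\lambda=1+\lambda\operatorname{div}X+\lambda^2\det DX .$$
The vanishing of the coefficient of $\lambda$ gives $\Delta u\,\nabla u+\nabla(F(u))=0$. Thus $u$ is steady, with $H=F(u)$.

Next let $\eta\in C_c^\infty(\{w\ne0\})$ and $\nu=\nabla u/|\nabla u|=(\cos\theta,-\sin\theta)$. The field $X=\eta\nu$ is $C^1$, by Proposition 1.1. Writing $DX$ in the frame $(v/|v|,\nu)$, we find that twice the coefficient of $\lambda^2$ is
$$\int q\,|\nu^{\mathsf T}DX|^2-P\det DX .$$
Now $\nu^{\mathsf T}DX=\nabla\eta$ and $\det DX\,dx=-\frac12d(\eta^2)\wedge d\theta$. By (1.3), $dP\wedge d\theta=2q|\nabla\theta|^2dx$. After an integration by parts the last integral is therefore $Q(\eta)$.

Hence $Q\ge0$, the index is zero, and Theorem 3.1 applies. ∎

## 4.2. A Dual Problem: Flows of Greatest Energy

Let $\Omega\subset\mathbb R^2$ be bounded and open, and let $\mathcal R$ be the set of rearrangements of a function in $L^\infty(\Omega)$. On $H^1_0(\Omega)$ consider the convex functionals
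$$\mathcal G(u)=\tfrac12\int|\nabla u|^2,\qquad\mathcal F(u)=\sup_{\omega\in\mathcal R}\int\omega u .$$
The polar $\mathcal G^*(\omega)$ is the kinetic energy of the flow with vorticity $\omega$, and $\mathcal F^*$ is the indicator of the closed convex hull of $\mathcal R$. So the problem dual to minimising $\mathcal G-\mathcal F$, in the sense of [18], is that of maximising the energy. For the existence of maximisers in $\mathcal R$, see [4].

**Theorem 4.2.** *Let $\omega$ maximise $\mathcal G^*$ on $\mathcal R$, and let $u\in H_0^1(\Omega)$ solve $-\Delta u=\omega$. Then (3.1) holds with $k=0$ in every disc contained in $\Omega$. In particular the velocity $\nabla^\perp u$ is locally Lipschitz in $\Omega$.*

**Proof.** For $\tilde\omega\in\mathcal R$ and $\phi\in H_0^1(\Omega)$,
$$\int\tilde\omega(u+\phi)-\mathcal G(u+\phi)\le\mathcal G^*(\tilde\omega)\le\mathcal G^*(\omega)=\mathcal G(u).$$
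This is Toland's passage from a solution of the dual problem to a minimiser of $\mathcal G-\mathcal F$. It can be written as
$$\int(\tilde\omega-\omega)(u+\phi)\le\tfrac12\int|\nabla\phi|^2. \tag{4.1}$$
We use it for those $\tilde\omega$ obtained by exchanging the values of $\omega$ on two disjoint sets of equal area.

With $\phi=0$, (4.1) shows that $\operatorname{ess\,sup}_{\{u<h\}}\omega\le\operatorname{ess\,inf}_{\{u>h\}}\omega$ for every $h$. Hence $\omega$ is a non-decreasing function of $u$ off countably many level sets, on which $\nabla u=0$ almost everywhere. So $u$ is steady.

The inequality (4.1) is unchanged by rescaling and by adding a constant to $u$. As in Theorem 3.1, we may therefore assume the hypotheses of Proposition 1.3, with $u(0)=0$. We must prove that $M(\sigma^-)\le CN$.

Suppose that $M(\sigma^-)\ge2M_0$, where $M_0$ is the larger of $M(\sigma^+)$ and a large absolute constant. Choose $[\sigma_0,\sigma_1]\subset[\sigma^-,\sigma^+]$ on which $M$ passes from $2M_0$ to $M_0$ and stays between these values. Fix $\sigma$ in this interval with $d=\sigma_1-\sigma\ge4$, and put $r=e^\sigma$ and $h=2M_0r^2$. By (1.5), $|u|<h$ in $B_r$.

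On each circle of logarithmic radius $\sigma'\in[\sigma+2,\sigma_1]$, the function $u$ takes all values in $[-2h,2h]$, and $|\partial_\vartheta u|\le CM_0e^{2\sigma'}$. So each of the sets $\{h<\pm u<2h\}$ has area at least $ch/M_0$ per unit length in $\sigma'$.

Divide $[\sigma+2,\sigma_1]$ into four equal parts. Let $\phi$ be continuous and radial, equal to $5h$ on the second part, linear in $\sigma'$ on the first and third, and zero elsewhere. Exchange the values of $\omega$ on two sets of area $chd/M_0$. Take the first in $\{-2h<u<-h\}$ over the second part, and the other in $\{h<u<2h\}$ over the fourth.

The function $u+\phi$ is larger on the first set than on the other by at least $h$. The function $\omega$ is smaller there by at least $\operatorname{osc}_{B_r}\omega$. Thus (4.1) gives
$$\frac{ch^2d}{M_0}\operatorname{osc}_{B_r}\omega\le\frac{Ch^2}{d}.$$
By (1.4), $|M'(\sigma)|\le\min\{1,CM_0/d^2\}$. Integrating over $[\sigma_0,\sigma_1]$, we find $M_0\le4+C\sqrt{M_0}$, which is false for large $M_0$. Hence $M(\sigma^-)<2M_0\le CN$. ∎
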